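\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Phase retrieval from a single binary mask]{Phase retrieval of spectrally sparse signals from a single binary mask and an inverse random source problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a signal of length $N$ from the Fourier modulus of its product with one random $0$--$1$ mask. With high probability, a penalized PhaseLift program is shown to recover, up to a global phase, all signals having at most $cN/(\log N\log\log N)$ nonzero Fourier coefficients at unknown locations. For an arbitrary signal, the error is bounded by an absolute constant times the sum of the best sparse approximation error and a noise term. This order of sparsity is optimal on the groups $\mathbb Z_3^n$. On cyclic groups, no binary mask and no algorithm can give the same error bound with a sparsity larger by more than a factor of order $\log\log N$. The proof rests on a central limit theorem for randomly modulated Fourier transforms which is uniform over sparse spectra. As an application, the temporal coefficient of a white noise source in the one-dimensional time fractional diffusion equation is reconstructed up to sign, with an error estimate, from boundary variances measured with one mask.
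\end{abstract}

\maketitle

\section{Introduction}

When a random source is observed through variances, phase information is lost. Consider the stochastic time fractional diffusion equation
\begin{equation}\label{model}
\begin{cases}
\partial_t^\alpha u(x,t)-\partial_{xx}u(x,t)=F(t)\dot W_x,\quad &(x,t)\in(0,1)\times\mathbb R_+,\\
u(x,0)=0, &x\in[0,1],\\
\partial_xu(0,t)=0,\quad u(1,t)=0, &t\in\mathbb R_+,
\end{cases}
\end{equation}
with a Caputo derivative of order $\alpha\in(0,1)$ and a spatial white noise $\dot W_x$. Gong, Li, Wang and Xu \cite{GLWX} proved that the variance of the Fourier transform of $u(0,\cdot)$ determines the Fourier modulus of $F$. To go further, they repeated the experiment with the source switched on and off by one random binary mask, and applied PhaseLift \cite{CESV,CSV} to the two resulting patterns. Their computations were successful, but this step came without a recovery guarantee.

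The theory of coded diffraction patterns requires more masks than that. PhaseLift recovers a fixed signal of length $N$ from $O(\log^4N)$ random masks by \cite{CLS}. This was reduced to $O(\log^2N)$ in \cite{GKK} and to $O(\log N)$ in \cite{HL}, and stability at the latter rate is established in \cite{CJWX}. For unrestricted signals the logarithm is necessary in this mask model \cite{GKK}. Uniqueness theorems for oversampled patterns with one or two random masks are given in \cite{Fa}, and single-mask acquisition is also studied in \cite{HBGUD}. The closest algorithmic guarantee known to us is due to Qu, Zhang, Eldar and Wright \cite{QZEW}. In our terminology, it concerns one Gaussian mask and a fixed signal whose spectrum lies in a known block of $k$ frequencies. The required $N$ depends on the signal and, up to logarithms, ranges from $k$ to $k^2$.

An unknown support brings a computational difficulty. With $N$ Gaussian intensity measurements, the guarantees for convex and gradient methods cover general $k$-sparse vectors of length $N$ only up to $k$ of order $\sqrt{N/\log N}$ \cite{LV,CLM}. The guarantee of \cite{JOH} for unmasked Fourier data also stops below $\sqrt N$. Larger sparsities have been reached with measurement systems built for that purpose, such as products of two sensing matrices \cite{BR,IVW} or sparse-graph codes \cite{PYLR}.

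In this paper, we show that the binary mask of \cite{GLWX} is sufficient by itself, up to a nearly linear sparsity. Let $d$ have independent entries uniform on $\{0,1\}$, let $p\in(0,1)$, and let the integer $1\le k\le N$ satisfy
\begin{equation}\label{cond}
k\,\log\frac{eN}{k}\,\log\frac{8N}{p}\le cN,
\end{equation}
where $c>0$ is an absolute constant. For $p=1/N$, this allows $k$ of order $N/(\log N\log\log N)$. Our main result, Theorem \ref{main}, states that with probability at least $1-p$, for every $f\in\mathbb C^N\setminus\{0\}$ and every data vector $b\in\mathbb R^N$, one semi-definite program returns $\tilde f$ with
\begin{equation}\label{intro}
\min_{|\zeta|=1}\|\tilde f-\zeta f\|\le C\left(\sigma_k(\hat f)+\frac{\big\|b-|\widehat{df}|^2\big\|_1}{\|f\|}\right).
\end{equation}
Here $\sigma_k(\hat f)$ is the Euclidean distance from $\hat f$ to the $k$-sparse vectors and $C$ is absolute. The method uses $N$ intensities, without oversampling, an unmasked pattern, or knowledge of the support. To our knowledge, this is the first polynomial-time guarantee for a single coded pattern and an unknown support beyond $k\approx\sqrt N$. The theorem holds on every finite abelian group in which $2j=0$ has at most eight solutions. The order of $k$ is optimal on $\mathbb Z_3^n$, and optimal up to the factor $\log\log N$ on $\mathbb Z_N$ (Theorem \ref{lower}).

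The mechanism is the identity $2\widehat{df}=\hat f+\widehat{\eps f}$, where $\eps=2d-1$. The first term produces peaks which locate most of the energy of $\hat f$. It is absent for masks of mean zero, and our result says nothing about the barrier for Gaussian measurements. The second term is a speckle pattern which carries the phases. The main difficulty is to control this speckle for all sparse spectra at once. A signal with $k$ frequencies may occupy only about $N/k$ time samples, so that a direct union bound is limited to $k\lesssim\sqrt N$. Instead, we describe the worst signal scale by scale and reveal the mask only where that signal is already known. An entropy estimate then reduces the problem to a martingale central limit theorem.

Several ingredients have precedents. For a fixed sequence of coefficients, Gaussian behavior of the speckle goes back to Salem and Zygmund \cite{SZ}. Cherapanamjeri and Nelson \cite{CN} obtained a uniform result for $O(\log^5N)$ independent Hadamard transforms with Gaussian masks, by conditioning successively on level sets. Our Lemma \ref{code} combines the mistake bound for $q$-norm online algorithms \cite{GLS} with the rounding by levels of \cite{Bo,HR}. Burstein, Iosevich and Krause \cite{BIK1,BIK2} have used online encodings of this kind for bounded orthonormal systems, and we claim no novelty for that device. The use of the chain rule follows the idea of Marton \cite{Ma}.

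Section \ref{sec:clt} proves the uniform central limit theorem. Section \ref{sec:direct} deduces estimates for the lifted measurement map. Section \ref{sec:inverse} contains the recovery theorems, for one mask and for the two-pattern design of \cite{GLWX}, together with the lower bounds. We return to \eqref{model} in Section \ref{sec:source} and close with open questions in Section \ref{sec:concl}.

\section{The randomly modulated Fourier transform}\label{sec:clt}

Throughout, $G$ is an abelian group of order $N$ in which $2j=0$ has at most eight solutions. This includes $\mathbb Z_N$, periodic grids in two and three dimensions, and all abelian groups of odd order. The characters are $\chi_m$, $m\in\widehat G$, and the unitary Fourier transform is
\[
\hat f(m)=(\mathsf Ff)(m)=N^{-1/2}\sum_{j\in G}f_j\overline{\chi_m(j)}.
\]
Products, moduli and square roots of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$.

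Fix an integer $1\le K\le N/3$, and put
\[
\Sigma_K=\{v\in\mathbb C^G:\|v\|=1,\ |\operatorname{supp}\hat v|\le K\},\qquad \rho=\frac{eK}{N}\log\frac NK.
\]
Every $v\in\Sigma_K$ satisfies $\|v\|_\infty\le\sqrt{K/N}\le\sqrt\rho$.

\subsection{An encoding of sparse spectra}

The first lemma says that the large values of a signal in $\Sigma_K$ have a short description. The length of a word $s$ is denoted by $|s|$.

\begin{lemma}\label{code}
Let $0<\eta\le1/4$ and $\tau_l=2^{-l}\sqrt\rho$, and fix an integer $L\ge0$ with $2\tau_L\sqrt N\le\eta$. To each $v\in\Sigma_K$ one can assign words $s_0,\dots,s_L$ over an alphabet of $4N$ letters, disjoint sets $A_0,\dots,A_L\subset G$, and a vector $\tilde v$ vanishing outside their union, such that
\begin{enumerate}
\item[(a)] $A_l$ and $\tilde v|_{A_l}$ are determined by $s_0,\dots,s_l$;
\item[(b)] $|\tilde v|\le2|v|$ on $G$, $|\tilde v|\le4\tau_l$ on $A_l$, and $\|v-\tilde v\|\le5\eta$;
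\item[(c)] $\sum_l\tau_l^2|s_l|\le2\rho/\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=2\log(N/K)>2$ and define
\[
\Psi(w)=\frac{N^{1-2/q}}{2(q-1)}\|\hat w\|_q^2,\qquad \Lambda(w)=\Re(w^*v)-\Psi(w).
\]
Gradients are taken with respect to the real inner product $\Re(w^*w')$. The function $\frac12\|\cdot\|_q^2$ is $C^1$, and by H\"older's inequality its second derivative at $y\ne0$ in the direction $h$ is at most
\[
(q-1)\|y\|_q^{2-q}\sum_m|y_m|^{q-2}|h_m|^2\le(q-1)\|h\|_q^2.
\]
The coordinate vector $\mathbf e_j$ satisfies $\|\hat{\mathbf e}_j\|_q^2=N^{2/q-1}$. Thus, for $\tau>0$ and $|\zeta|=1$,
\begin{equation}\label{gain}
\Lambda(w+\tau\zeta\mathbf e_j)\ge\Lambda(w)+\tau\,\Re\big[\bar\zeta\,(v_j-\nabla\Psi(w)_j)\big]-\frac{\tau^2}2.
\end{equation}
Since $\hat v$ is a $K$-sparse unit vector and $(N/K)^{2/q}=e$, we also have
\begin{equation}\label{cap}
\Lambda(w)\le K^{\frac12-\frac1q}\|\hat w\|_q-\Psi(w)\le\frac{q-1}2\Big(\frac KN\Big)^{1-2/q}\le\rho.
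\end{equation}

Start from $w=0$ and carry out the stages $l=0,\dots,L$ in turn. At stage $l$, as long as some $j$ satisfies $|v_j-\nabla\Psi(w)_j|>2\eta\tau_l$, choose such a $j$ and a number $\zeta\in\{\pm1,\pm\ii\}$ with
\[
\Re\big[\bar\zeta\,(v_j-\nabla\Psi(w)_j)\big]\ge\eta\tau_l.
\]
Append the letter $(j,\zeta)$ to the initially empty word $s_l$, and replace $w$ by $w+\eta\tau_l\zeta\mathbf e_j$. By \eqref{gain}, this increases $\Lambda$ by at least $\eta^2\tau_l^2/2$. As $\Lambda(0)=0$, it follows from \eqref{cap} that every stage terminates and that (c) holds.

Let $v^l=\nabla\Psi(w)$ at the end of stage $l$. This vector is determined by $s_0,\dots,s_l$, and $\|v-v^l\|_\infty\le2\eta\tau_l\le\tau_l/2$. Set
\[
A_l=\{j\notin A_0\cup\dots\cup A_{l-1}:|v^l_j|\ge\tau_l\},\qquad \tilde v=v^l\ \text{ on }A_l.
\]
Then (a) holds. For $j\in A_l$ we have $|v_j|\ge\tau_l/2$, so that $|v_j-\tilde v_j|\le4\eta|v_j|\le|v_j|$. Moreover, $|v_j|\le3\tau_l$. This is clear for $l=0$, and for $l\ge1$ it follows from $|v_j^{l-1}|<\tau_{l-1}$. Hence $|\tilde v_j|\le4\tau_l$. Outside the sets $A_l$ we have $|v_j|\le2\tau_L$, and these coordinates contribute at most $\eta$ to $\|v-\tilde v\|$. This proves (b).
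\end{proof}

\subsection{A uniform central limit theorem}

We need the following standard estimate from martingale limit theory (cf.\ \cite{HH}).

\begin{lemma}\label{mart}
Let $(\mathcal G_n)$ be a filtration, and let $(Y_n)$ be a finite real sequence such that $Y_n$ is $\mathcal G_{n+1}$-measurable, $\E[Y_n|\mathcal G_n]=0$ and $|Y_n|\le\delta\le1$. Assume that $V=\sum_n\E[Y_n^2|\mathcal G_n]\le16$. Then, for $t\ge0$ and any constant $V_0\in[0,16]$,
\[
\Big|\E e^{\ii t\sum_nY_n}-e^{-t^2V_0/2}\Big|\lesssim e^{9t^2}\big(\delta+\E|V-V_0|\big).
\]
\end{lemma}

\begin{proof}
Put $r_n=\E[Y_n^2|\mathcal G_n]$ and $M_n=\exp\sum_{i\le n}(\ii tY_i+t^2r_i/2)$, with $M_0=1$. Taylor's formula gives
\[
\big|\E[M_n-M_{n-1}|\mathcal G_n]\big|\le e^{8t^2}\big|\E[e^{\ii tY_n}|\mathcal G_n]-e^{-t^2r_n/2}\big|\le e^{8t^2}(t^3+t^4)\delta r_n.
\]
The last term $M$ of the sequence therefore satisfies $|\E M-1|\lesssim e^{9t^2}\delta$. Replacing $V$ by $V_0$ in $M$ changes it by at most $t^2e^{8t^2}|V-V_0|$. Multiplication by $e^{-t^2V_0/2}$ finishes the proof.
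\end{proof}

For $v\in\mathbb C^G$, $\eps\in\{\pm1\}^G$ and $t\ge0$, define
\[
\Phi(v)=\frac1N\sum_m\exp\big(\ii\sqrt N\,\Re\hat v(m)\big),\qquad
D_t(\eps)=\max_{v\in\Sigma_K}\big|\Phi(t\eps v)-e^{-t^2/4}\big|.
\]
Thus $D_t$ compares the empirical characteristic function of the real part of the speckle with that of a Gaussian variable. By Parseval's identity,
\begin{equation}\label{lip}
|\Phi(v)-\Phi(v')|\le\|v-v'\|.
\end{equation}

\begin{theorem}\label{clt}
Let $\eps$ be uniformly distributed on a nonempty set $\Omega\subset\{\pm1\}^G$. Put $p_\Omega=2^{-N}|\Omega|$ and $\kappa=\rho\log(8N/p_\Omega)$. Then
\[
\E D_t(\eps)\lesssim e^{5t^2}\kappa^{1/8}\qquad\forall\,t\ge0.
\]
\end{theorem}

\begin{proof}
Since $D_t\le2$, we may assume that $\eta:=\kappa^{1/4}\le1/4$. Note that $\sqrt\rho\le\eta^2$. For each $\eps\in\Omega$, choose a maximizer $v$ in the definition of $D_t(\eps)$ and apply Lemma \ref{code}. In this way $v$, $s_l$, $A_l$ and $\tilde v$ become random variables on $\Omega$.

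\emph{Step 1: the filtration.} Fix an ordering of $G$ and order the pairs $(l,j)$ lexicographically. Let $\eps_{lj}=\eps_j\mathbf 1_{\{j\in A_l\}}$, and let $\mathcal G_{lj}$ be generated by $s_0,\dots,s_l$ and all $\eps_{l'j'}$ with $(l',j')<(l,j)$. These $\sigma$-algebras increase, and $A_l$ and $\tilde v|_{A_l}$ are $\mathcal G_{lj}$-measurable. Define
\[
\beta_{lj}=\E[\eps_{lj}|\mathcal G_{lj}],\qquad\beta_j=\sum_l\beta_{lj}.
\]
Since $\beta_{lj}=0$ unless $j\in A_l$, the last sum has at most one nonzero term.

\emph{Step 2: the drift is small.} Let $\Ent$ denote Shannon entropy. A random sign with mean $\beta$ has entropy at most $\log2-\beta^2/2$, whence
\[
\Ent(\eps_{lj}|\mathcal G_{lj})\le\E\big[\mathbf 1_{\{j\in A_l\}}\log2-\beta_{lj}^2/2\big].
\]
Fix $l$. The vector $\eps$ is determined by the sequence $s_0,(\eps_{0j})_j,\dots,s_l,(\eps_{lj})_j$ followed by the signs outside $A_0\cup\dots\cup A_l$. These last signs have conditional entropy at most $\E(N-\sum_{i\le l}|A_i|)\log2$. The chain rule gives
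\[
N\log2+\log p_\Omega=\Ent(\eps)\le\sum_{i\le l}\Ent(s_i)+N\log2-\frac12\sum_{i\le l}\sum_j\E\beta_{ij}^2,
\]
and therefore
\begin{equation}\label{deficit}
\frac12\sum_j\E\beta_{lj}^2\le\log\frac1{p_\Omega}+\sum_{i\le l}\Ent(s_i).
\end{equation}
The weights $\frac12(8N)^{-|s|}$ sum to one over all words $s$. By Gibbs' inequality, $\Ent(s_i)\le\log2+\log(8N)\E|s_i|$. Multiply \eqref{deficit} by $\tau_l^2$ and sum over $l$. Using $\sum_{l\ge i}\tau_l^2\le2\tau_i^2$ and Lemma \ref{code}(b), (c), we obtain
\begin{equation}\label{drift}
\E\|\beta\tilde v\|^2\lesssim\rho\log\frac2{p_\Omega}+\log(8N)\,\E\sum_i\tau_i^2|s_i|\lesssim\frac\kappa{\eta^2}=\eta^2.
\end{equation}
Consequently, the vector $\xi=(\eps-\beta)\tilde v$ satisfies
\begin{equation}\label{close}
\E\|\eps v-\xi\|\lesssim\eta.
\end{equation}

\emph{Step 3: the martingale part.} For each $m$,
\[
S_m:=\sqrt N\,\Re\hat\xi(m)=\sum_{(l,j)}(\eps_{lj}-\beta_{lj})\,\Re\big[\mathbf 1_{\{j\in A_l\}}\tilde v_j\overline{\chi_m(j)}\big]
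\]
is a sum of martingale differences bounded by $4\sqrt\rho$. Put $g=(1-\beta^2)^{1/2}\tilde v$, so that $\|g\|\le2$ and $\|g^2\|\le\|g\|_\infty\|g\|\le4\sqrt\rho$. The conditional covariances of the terms of $S_m$ and $S_{m'}$ add up to
\begin{align*}
Q(m,m')&=\sum_j\Re\big[g_j\overline{\chi_m(j)}\big]\,\Re\big[g_j\overline{\chi_{m'}(j)}\big]\\
&=\frac12\Re\sum_j|g_j|^2\overline{\chi_{m-m'}(j)}+\frac12\Re\sum_jg_j^2\,\overline{\chi_{m+m'}(j)}.
\end{align*}
The map $m\mapsto2m$ is at most eight-to-one, because $\widehat G$ is isomorphic to $G$. The Cauchy--Schwarz inequality and Parseval's identity thus yield
\[
\frac1{N^2}\sum_{m,m'}|Q(m,m')|+\frac1N\sum_m\Big|Q(m,m)-\frac12\|g\|^2\Big|\lesssim\sqrt\rho\le\eta^2.
\]
Also, $\|g\|^2=\|\tilde v\|^2-\|\beta\tilde v\|^2$, so that $\E\big|\|g\|^2-1\big|\lesssim\eta$ by Lemma \ref{code}(b) and \eqref{drift}.

Apply Lemma \ref{mart} to $S_m$, with $V=Q(m,m)$ and $V_0=1/2$. Apply it also to $S_m-S_{m'}$, with $V=Q(m,m)+Q(m',m')-2Q(m,m')$ and $V_0=1$. In both cases $V\le16$, and the increments are bounded by $8\eta^2\le1$. Averaging over $m$ and $m'$, we find
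\[
\big|\E\Phi(t\xi)-e^{-t^2/4}\big|+\big|\E|\Phi(t\xi)|^2-e^{-t^2/2}\big|\lesssim e^{9t^2}\eta.
\]
Hence $\E|\Phi(t\xi)-e^{-t^2/4}|^2\lesssim e^{9t^2}\eta$. Together with \eqref{lip} and \eqref{close}, this gives
\[
\E D_t(\eps)\lesssim t\eta+e^{9t^2/2}\eta^{1/2}\lesssim e^{5t^2}\kappa^{1/8}.\qedhere
\]
\end{proof}

\section{The direct problem}\label{sec:direct}

We now study the map from the lifted signal to the masked pattern. Unless stated otherwise, $d$ is uniform on $\{0,1\}^G$ and $\eps=2d-1$. In the frequency domain, set
\[
U=\mathsf F\diag(\eps)\mathsf F^*,\qquad B=\tfrac12(I+U),\qquad\A(X)=\diag(BXB^*).
\]
Then $U$ is unitary, $B$ is an orthogonal projection, and $\A(\hat f\hat f^*)=|\widehat{df}|^2$.

For $E\subset\widehat G$, let $P_E$ be the coordinate projection and write $z_E=P_Ez$. The trace norm and the Frobenius norm are denoted by $\|\cdot\|_*$ and $\|\cdot\|_F$, and
\[
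\dist(z,z')=\min_{|\zeta|=1}\|z-\zeta z'\|,\qquad\sigma_k(z)=\min_{|S|=k}\|z_{S^c}\|.
\]
A \emph{leading factor} of $X\succeq0$ is a unit eigenvector for the largest eigenvalue, multiplied by the square root of that eigenvalue. We first collect three familiar facts.

\begin{lemma}\label{matrix}
Let $H$ be Hermitian, let $X\succeq0$ have leading factor $\tilde z$, and let $z$ be any vector. Then
\begin{gather}
\|\A(H)\|_1\le\|H\|_*,\label{contract}\\
\|X-P_EXP_E\|_*\le2\sqrt{\Tr(X)\Tr(P_{E^c}X)},\label{gentle}\\
\|z\|\dist(\tilde z,z)\le3\|X-zz^*\|_*.\label{factor}
\end{gather}
\end{lemma}

\begin{proof}
The spectral decomposition of $H$ and $\|B\|\le1$ give \eqref{contract}. Next, $X-P_EXP_E=P_{E^c}X+P_EXP_{E^c}$, and each term has trace norm at most $\|P_{E^c}X^{1/2}\|_F\|X^{1/2}\|_F$. This is \eqref{gentle}. Finally, $\tilde z\tilde z^*$ is a best approximation of $X$ of rank at most one, so that $\|\tilde z\tilde z^*-zz^*\|_F\le2\|X-zz^*\|_*$. With $s=\|z\|^2+\|\tilde z\|^2$ and $r=2|z^*\tilde z|$, we have $\dist(\tilde z,z)^2=s-r$ and
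\[
\|\tilde z\tilde z^*-zz^*\|_F^2\ge\tfrac12(s^2-r^2)\ge\tfrac12\|z\|^2(s-r),
\]
which proves \eqref{factor}.
\end{proof}

\begin{theorem}\label{forward}
There is an absolute constant $c_0\in(0,1/3)$ with the following property. Let $p\in(0,1)$ and $1\le K\le N$ satisfy $K\log(eN/K)\log(8N/p)\le c_0N$. Then, with probability at least $1-p$,
\begin{equation}\label{leak}
\|P_EUP_E\|\le10^{-6}
\end{equation}
and
\begin{equation}\label{coercive}
\frac1{100}\|H\|_*\le\|\A(H)\|_1+\|H-P_EHP_E\|_*
\end{equation}
for all $E\subset\widehat G$ with $|E|\le K$ and all Hermitian matrices $H$ having at most one negative eigenvalue, counted with multiplicity.
\end{theorem}

\begin{proof}
Let $\theta=10^{-13}$ and $\delta=\theta^2$. We take $c_0\le\delta$, so that $K/N\le\delta$. For orthonormal vectors $z,z'$ supported in a set $E$ with $|E|\le K$, write $a=N|Uz|^2$ and $a'=N|Uz'|^2$. We claim that, with probability at least $1-p$, all such pairs satisfy
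\begin{equation}\label{laplace}
\bigg|\frac1N\sum_me^{-\lambda a_m-\mu a'_m}-\frac1{(1+\lambda)(1+\mu)}\bigg|\le\delta
\end{equation}
for $(\lambda,\mu)\in\{(\theta,0),(\frac34,0),(1,0),(1,\frac14)\}$. When $\mu=0$, the vector $z'$ is omitted.

Let $\zeta,\zeta'$ be complex random variables whose four real components are independent $N(0,2)$ variables. Then $\E e^{\ii\Re(\zeta w)}=e^{-|w|^2}$ for $w\in\mathbb C$, and $|\zeta|^2/4$ is a standard exponential variable. With $t=(\lambda|\zeta|^2+\mu|\zeta'|^2)^{1/2}$, the difference in \eqref{laplace} equals
\[
\E_{\zeta,\zeta'}\Big[\Phi\big(\eps\,\mathsf F^*(\sqrt\lambda\,\zeta z+\sqrt\mu\,\zeta'z')\big)-e^{-t^2/4}\Big].
\]
Its modulus is at most $\E_{\zeta,\zeta'}D_t(\eps)$. Let $D(\eps)$ be the sum of these bounds over the four pairs $(\lambda,\mu)$, and let $\Omega=\{D>\delta\}$. If $p_\Omega>p$, then $\kappa\le ec_0$ in Theorem \ref{clt}, and so
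\[
\delta<\E[D\,|\,\Omega]\le\sum_{(\lambda,\mu)}\E_{\zeta,\zeta'}\min\big\{2,Ce^{5t^2}c_0^{1/8}\big\}.
\]
The right-hand side depends only on $c_0$, and tends to zero with $c_0$ by dominated convergence. This proves the claim for a sufficiently small absolute $c_0$. From now on we assume \eqref{laplace}.

Since $a_m\ge(1-e^{-\theta a_m})/\theta$ and $|E|\le\delta N$,
\begin{equation}\label{mass}
1-\|P_EUz\|^2=\frac1N\sum_{m\notin E}a_m\ge\frac1\theta\Big(1-\frac1{1+\theta}-2\delta\Big)\ge1-3\theta,
\end{equation}
which implies \eqref{leak}. In the same way, the inequalities $s\ge4(1-e^{-s/4})$ and $se^{-s}\le4(e^{-3s/4}-e^{-s})$ give
\begin{align*}
\frac1N\sum_{m\notin E}e^{-a_m}a'_m&\ge4\Big(\frac12-\frac25-3\delta\Big)=\frac25-12\delta,\\
\frac1N\sum_{m\notin E}e^{-a_m}a_m&\le4\Big(\frac47-\frac12+2\delta\Big)=\frac27+8\delta.
\end{align*}
Define $y_m=e^{-a_m}-0.34$ for $m\notin E$ and $y_m=0$ for $m\in E$. Similar weights are used for spectral initialization in \cite{GX}. Outside $E$ we have $\A(zz^*)=a/(4N)$ and $\A(z'z'^*)=a'/(4N)$. Using $\sum_ma'_m=N$ and \eqref{mass}, we conclude that
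\begin{equation}\label{signs}
y^\top\A(z'z'^*)\ge\frac1{80},\qquad y^\top\A(zz^*)\le-\frac1{80}.
\end{equation}
Here $\|y\|_\infty\le1$, and $y$ does not depend on $z'$.

The compression $H_E=P_EHP_E$ has at most one negative eigenvalue. If it has one, take $z$ to be a corresponding unit eigenvector, and let $z'$ run over orthonormal eigenvectors for the positive eigenvalues. Then \eqref{signs} gives $\|H_E\|_*\le80\|\A(H_E)\|_1$. If $H_E\succeq0$, the same bound follows from \eqref{mass}. By \eqref{contract},
\[
\|H\|_*\le80\|\A(H)\|_1+81\|H-H_E\|_*,
\]
and \eqref{coercive} follows.
\end{proof}

\section{The inverse problem}\label{sec:inverse}

In the rest of the paper,
\[
M=4\cdot10^6,\qquad c=\frac{c_0}{M+2},\qquad K=(M+2)k.
\]
If $k$ satisfies \eqref{cond}, then $K$ satisfies the hypothesis of Theorem \ref{forward}. We call the mask \emph{$k$-admissible} if \eqref{leak} and \eqref{coercive} hold with this $K$. Under \eqref{cond}, this event has probability at least $1-p$.

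\subsection{Reconstruction from one pattern}

Given data $b\in\mathbb R^{\widehat G}$, let $J$ be the index set of its $k$ largest entries, with ties broken arbitrarily. We minimize over $X\succeq0$ the convex functional
\begin{equation}\label{program}
\phi(X)=\|\A(X)-b\|_1+200\Tr(P_{J^c}X)+\frac{10^{-3}}{\sqrt k}\|X\|_{1,2},
\end{equation}
where $\|X\|_{1,2}$ is the sum of the Euclidean norms of the rows of $X$. This is a semi-definite program of size polynomial in $N$, and it has a minimizer because $\phi$ is coercive. The trace is penalized only away from the observed peaks. The last term accounts for the coefficients that are too small to be seen above the speckle.

\begin{theorem}\label{main}
Assume \eqref{cond}. For every $k$-admissible mask, and hence with probability at least $1-p$, the following holds for all $f\in\mathbb C^G$ and all $b\in\mathbb R^{\widehat G}$. If $\nu=\big\|b-|\widehat{df}|^2\big\|_1$, then every minimizer $X$ of \eqref{program} satisfies
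\begin{equation}\label{mainbound}
\|X-\hat f\hat f^*\|_*\lesssim\|f\|\,\sigma_k(\hat f)+\nu.
\end{equation}
If $f\ne0$ and $\tilde z$ is a leading factor of $X$, then $\tilde f=\mathsf F^*\tilde z$ satisfies \eqref{intro}. In particular, if $\hat f$ is $k$-sparse and the data are exact, then $\hat f\hat f^*$ is the unique minimizer.
\end{theorem}

\begin{proof}
Let $S$ index the $k$ largest entries of $|\hat f|$, and put $z=\hat f_S$. Then $\|\hat f\hat f^*-zz^*\|_*\le2\|f\|\sigma_k(\hat f)$, and \eqref{contract} gives
\[
\nu':=\|b-\A(zz^*)\|_1\le\nu+2\|f\|\sigma_k(\hat f).
\]
It therefore suffices to prove that $\|X-zz^*\|_*\lesssim\nu'$. The estimate \eqref{intro} then follows from \eqref{factor}.

\emph{Step 1: large noise.} Suppose that $\nu'\ge10^{-12}\|z\|^2$. Apply \eqref{coercive} with $H=X$ and $E=J$. By \eqref{gentle} and the inequality
\begin{equation}\label{young}
2\sqrt{st}\le\frac t{200}+200s,\qquad s,t\ge0,
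\end{equation}
we get
\[
\frac{\Tr X}{200}\le\|\A(X)\|_1+200\Tr(P_{J^c}X)\le\phi(X)+\|b\|_1\le2\|b\|_1,
\]
since $\phi(X)\le\phi(0)=\|b\|_1$. As $\|b\|_1\le\|z\|^2+\nu'$, it follows that $\|X-zz^*\|_*\le\Tr X+\|z\|^2\lesssim\nu'$.

In the remaining case, by homogeneity, we may assume that $\|z\|=1$ and $\nu'\le10^{-12}$.

\emph{Step 2: the peaks contain most of the energy.} Since $|S|=|J|$, the choice of $J$ gives $\sum_{S\setminus J}b_m\le\sum_{J\setminus S}b_m$. Hence
\[
\|(Bz)_{S\setminus J}\|\le\|(Bz)_{J\setminus S}\|+\sqrt{\nu'}.
\]
Substitute $2Bz=z+Uz$ and use \eqref{leak} with $E=S\cup J$. This yields
\begin{equation}\label{peaks}
\|z_{J^c}\|\le\|(Uz)_{S\setminus J}\|+\|(Uz)_{J\setminus S}\|+2\sqrt{\nu'}\le4\cdot10^{-6}.
\end{equation}

\emph{Step 3: the penalties.} Let $H=X-zz^*$ and $t=\|H\|_*$. Write
\[
H=zh^*+hz^*+R,
\]
where
\[
h=Hz-\tfrac12(z^*Hz)z,\qquad R=(I-zz^*)X(I-zz^*)\succeq0.
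\]
Then $\|h\|\le\|Hz\|\le t$, and $\Tr R\le t$ because $R$ is also a compression of $H$. Put $s=\Tr(P_{J^c}R)$. By \eqref{peaks},
\begin{equation}\label{pen1}
\Tr(P_{J^c}H)\ge s-2\|z_{J^c}\|\|h\|\ge s-8\cdot10^{-6}\,t.
\end{equation}
For $m\notin S$, the $m$th row of $zz^*$ vanishes, while that of $X$ has norm at least $|(Xz)_m|=|h_m|$. The norms of the rows of $H$ indexed by $S$ sum to at most $\sqrt k\|H\|_F\le\sqrt k\,t$. Therefore
\begin{equation}\label{pen2}
\|X\|_{1,2}-\|zz^*\|_{1,2}\ge\|h_{S^c}\|_1-\sqrt k\,t.
\end{equation}

\emph{Step 4: localization of the error.} Let $E$ be the union of $S$, $J$, and the index set of the $Mk$ largest entries of $|h_{S^c}|$. Then $|E|\le K$ and
\[
\|h_{E^c}\|^2\le\|h_{E^c}\|_\infty\|h_{S^c}\|_1\le\frac{\|h_{S^c}\|_1^2}{Mk}.
\]
Since $P_Ez=z$ and $E^c\subset J^c$, the estimates \eqref{gentle} and \eqref{young} give
\[
\|H-P_EHP_E\|_*\le2\|h_{E^c}\|+2\sqrt{st}\le\frac{10^{-3}}{\sqrt k}\|h_{S^c}\|_1+\frac t{200}+200s.
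\]
The matrix $H$ has at most one negative eigenvalue, because $X\succeq0$. Thus \eqref{coercive} applies, and
\begin{equation}\label{local}
\frac t{200}\le\|\A(H)\|_1+200s+\frac{10^{-3}}{\sqrt k}\|h_{S^c}\|_1.
\end{equation}
Finally, $\|\A(X)-b\|_1\ge\|\A(H)\|_1-\nu'$. Combining this with \eqref{pen1}--\eqref{local}, we obtain
\[
0\ge\phi(X)-\phi(zz^*)\ge(5-1.6-1)\cdot10^{-3}\,t-2\nu'.
\]
Hence $t\le10^3\nu'$, which completes the proof.
\end{proof}

\begin{remark}
The sparsity of the signal need not be known, since one may always use the largest $k$ allowed by \eqref{cond}. If $X\succeq0$ minimizes $\phi$ only up to a tolerance, the same proof gives \eqref{mainbound} with that tolerance added to $\nu$.
\end{remark}

\subsection{Reconstruction from two patterns}

In \cite{GLWX} the unmasked pattern is recorded as well, so that the lifted measurement map is
\[
\mathcal B(X)=\big(\diag X,\ \A(X)\big).
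\]
In this case no penalty is needed.

\begin{theorem}\label{two}
Assume \eqref{cond}, and let the mask be $k$-admissible. Let $z=\hat f$ be arbitrary, let $X\succeq0$ have leading factor $\tilde z$, and put $\Delta=\big\|\sqrt{\mathcal B(X)}-\sqrt{\mathcal B(zz^*)}\big\|$. Then
\[
\|X-zz^*\|_*\le400\big(\|z\|+\Delta\big)\big(\sigma_k(z)+\Delta\big),\qquad\dist(\tilde z,z)\lesssim\sigma_k(z)+\Delta.
\]
In particular, if $z$ is $k$-sparse, then $zz^*$ is the only positive semi-definite matrix consistent with the two patterns.
\end{theorem}

\begin{proof}
Let $r=\|z\|+\Delta$, and choose $S$ with $|S|=k$ and $\|z_{S^c}\|=\sigma:=\sigma_k(z)$. The unmasked component of $\mathcal B$ gives
\[
\sqrt{\Tr X}\le r,\qquad\sqrt{\Tr(P_{S^c}X)}\le\sigma+\Delta.
\]
For $H=X-zz^*$, it follows from \eqref{gentle} that $\|H-P_SHP_S\|_*\le2r(2\sigma+\Delta)$. By the Cauchy--Schwarz inequality and \eqref{contract}, $\|\A(H)\|_1\le2r\Delta$. The first estimate now follows from \eqref{coercive}. If $\Delta<\|z\|$, the second follows from \eqref{factor}. Otherwise, $\dist(\tilde z,z)\le r+\|z\|\le3\Delta$.
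\end{proof}

For noisy data $b\ge0$, one may minimize the convex function $\|\sqrt{\mathcal B(X)}-\sqrt b\|^2$ over $X\succeq0$. A minimizer satisfies $\Delta\le2\|\sqrt b-\sqrt{\mathcal B(zz^*)}\|$.

\subsection{Instability and nonuniqueness}

The following obstructions apply to every algorithm, even for real signals and even when both patterns are available.

\begin{theorem}\label{lower}
{\rm(i)} Let $G=\mathbb Z_N$ with $N\ge16$, let $1\le k\le N$, and let $d\in\{0,1\}^G$ be any mask. Suppose that a map $\mathcal R$ satisfies
\[
\dist\big(\mathcal R(|\hat f|,|\widehat{df}|),f\big)\le C_*\sigma_k(\hat f)\qquad\forall\,f\in\mathbb R^G.
\]
Then $k\le5C_*N/\log_2N$.

{\rm(ii)} Let $G=\mathbb Z_3^n$ and let $d$ be uniform on $\{0,1\}^G$. With probability tending to one as $n\to\infty$, there are nonzero orthogonal signals $f,f'\in\mathbb R^G$ such that
\[
df=df'=0,\qquad|\hat f|=|\widehat{f'}|,\qquad|\operatorname{supp}\hat f|\lesssim\frac N{\log N\log\log N}.
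\]
\end{theorem}

\begin{proof}
(i) Represent the frequencies by $-N/2<m\le N/2$. Apart from the $k$ frequencies of least modulus, all satisfy $|m|\ge k/2$, and hence $|e^{2\pi\ii m/N}-1|\ge2k/N$. Thus every signal obeys
\begin{equation}\label{jackson}
\sigma_k(\hat f)\le\frac N{2k}\|f(\cdot+1)-f\|.
\end{equation}
Let $w=\lfloor\frac12\log_2N\rfloor$. There are $\lfloor N/w\rfloor>2^w$ disjoint blocks of $w$ consecutive points, so the mask has the same pattern on two of them. Let $f$ take the values $\sin(\pi j/(w+1))$, $j=1,\dots,w$, on the first of these blocks and vanish elsewhere. Let $f'$ be its translate to the second block. Then $df'$ is a translate of $df$, so that $f$ and $f'$ give the same data. Moreover, $\|f(\cdot+1)-f\|\le\pi\|f\|/(w+1)$. By \eqref{jackson},
\[
\sqrt2\,\|f\|=\dist(f,f')\le2C_*\sigma_k(\hat f)\le\frac{\pi C_*N}{k(w+1)}\|f\|,
\]
which gives the assertion.

(ii) We use the second moment method on subspaces, as in \cite{BLLMR}. For large $n$, let $r$ be the largest integer with $3^r\le rn/4$. Then $r$ is of order $\log n$, $3^r$ is of order $n\log n$, and $3^i\le in/4$ for $1\le i\le r$. Let $Y$ count the $r$-dimensional subspaces $V$ such that $d=0$ on $V\setminus\{0\}$.

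Take two independent uniform $r$-dimensional subspaces $V,V'$. The space $V$ has at most $3^{ri}$ subspaces of dimension $i$, and each lies in $V'$ with probability at most $3^{-(n-r)i}$. Therefore
\[
\frac{\E Y^2}{(\E Y)^2}=\E\,2^{|V\cap V'|-1}\le1+\sum_{i=1}^r\big(3^{2r-n}2^{n/4}\big)^i\longrightarrow1.
\]
Hence $Y>0$ with probability tending to one. Choose a subspace $V$ counted by $Y$ and a linear hyperplane $V_0\subset V$. Let $f,f'$ be the indicators of the two cosets of $V_0$ in $V\setminus V_0$. They are translates of each other and are annihilated by $d$. Their spectra have $N/3^{r-1}$ elements, as required.
\end{proof}

\section{The reconstruction of the random source}\label{sec:source}

Let $F\in L^2(0,1)$ be real and extended by zero. Take $G=\mathbb Z_N$ and $I_j=[j/N,(j+1)/N)$, and identify the mask with the function equal to $d_j$ on $I_j$. We drive \eqref{model} by $d(t)F(t)\dot W_x$.

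Write $\mathcal F[F](\omega)=\int e^{-\ii\omega t}F(t)\,dt$. By \cite[Sections 3 and 4.1]{GLWX}, the boundary data are given in the frequency domain by
\begin{equation}\label{data}
\mathcal F[u(0,\cdot)](\omega)=-\mathcal F[dF](\omega)\int_0^1g_\omega(0,y)\,dW_y.
\end{equation}
Here $g_\omega$ is the Green function of $\partial_{xx}-(\ii\omega)^\alpha$ with the boundary conditions of \eqref{model}, and $\gamma(\omega)=\int_0^1|g_\omega(0,y)|^2dy$ is positive and bounded. The formula is derived there for $H^1$ coefficients. Since $\gamma$ is bounded, it extends by mean square continuity to $L^2$ coefficients such as $dF$, and we understand the data in this sense.

Let $u_1,\dots,u_n$ be independent sample paths, all generated with the same mask. For $-N/2<m\le N/2$, define
\begin{equation}\label{empirical}
b_m=\frac1{n\,c_m^2\,\gamma(2\pi m)}\sum_{i=1}^n\big|\mathcal F[u_i(0,\cdot)](2\pi m)\big|^2,\qquad c_m=\frac{\sin(\pi m/N)}{\pi m/N},
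\end{equation}
where $c_m=1$ for $m=0$. Let $X$ minimize \eqref{program} for these data. Let $\tilde f$ be a real leading factor of the entrywise real part of $\mathsf F^*X\mathsf F$, and set $\tilde F=\sqrt N\sum_j\tilde f_j\mathbf 1_{I_j}$. The corresponding discretization of the true coefficient is
\[
f_j=\sqrt N\int_{I_j}F(t)\,dt,\qquad F_N=\sqrt N\sum_jf_j\mathbf 1_{I_j}.
\]
Below, norms of functions are those of $L^2(0,1)$, and the expectation is over the sample paths.

\begin{theorem}\label{source}
Assume \eqref{cond}, and let the mask be $k$-admissible. For every known $\alpha\in(0,1)$ and every real $F\in L^2(0,1)$,
\begin{equation}\label{sourcebound}
\E\min_\pm\|\tilde F\pm F\|\lesssim\sigma_k(\hat f)+\|F-F_N\|+\frac{\|F\|}{\sqrt n}.
\end{equation}
If $N$ is sufficiently large, $p=1/N$, and $k\le N$ is the largest integer satisfying \eqref{cond}, then for every real $F\in H_0^1(0,1)$,
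\begin{equation}\label{rate}
\E\min_\pm\|\tilde F\pm F\|\lesssim\frac{\log N\log\log N}N\|F'\|+\frac{\|F\|}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
Integration over the cells gives $|\mathcal F[dF_N](2\pi m)|=c_m|\widehat{df}(m)|$, and $c_m\ge2/\pi$. By \eqref{data} and It\^o's isometry, $\E b_m=c_m^{-2}|\mathcal F[dF](2\pi m)|^2$. Bessel's inequality then yields
\[
\|\E b\|_1\lesssim\|F\|^2,\qquad\big\|\E b-|\widehat{df}|^2\big\|_1\lesssim\|F\|\,\|F-F_N\|.
\]
A centered complex Gaussian variable $Z$ satisfies $\E|Z|^4\le3(\E|Z|^2)^2$, so that $\E|b_m-\E b_m|\le\sqrt{2/n}\,\E b_m$. The data error in Theorem \ref{main} therefore obeys
\[
\E\nu\lesssim\|F\|\big(\|F-F_N\|+n^{-1/2}\|F\|\big).
\]
Taking the real part preserves positive semi-definiteness and does not increase the trace distance to $ff^\top$. If $\|f\|>\|F\|/2$, then \eqref{sourcebound} follows from \eqref{mainbound} and \eqref{factor}, since the optimal phase between real vectors is a sign. Otherwise $\|F-F_N\|\ge\|F\|/2$. In that case \eqref{mainbound} gives $\E\|\tilde F\|^2\le\E\Tr X\lesssim\|F\|^2$, and \eqref{sourcebound} holds again.

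For $F\in H_0^1(0,1)$, both $\|F-F_N\|$ and $\|f(\cdot+1)-f\|$ are at most $\|F'\|/N$. By \eqref{jackson}, $\sigma_k(\hat f)\le\|F'\|/(2k)$. Since $k\gtrsim N/(\log N\log\log N)$, we obtain \eqref{rate}.
\end{proof}

\begin{remark}
If $F$ is a step function on the grid whose vector $\hat f$ is $k$-sparse, and exact variances are used in \eqref{empirical}, then Theorem \ref{main} gives $\tilde F=\pm F$.

The first term in \eqref{rate} is optimal up to the factor $\log\log N$ among methods based on variances. For any binary mask, place a sine arch with $\|F'\|=1$ on either of the two blocks in the proof of Theorem \ref{lower}(i). The two sources are orthogonal and have norm $w/(\pi N)\gtrsim(\log N)/N$. They give the same masked and unmasked variances at every frequency.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that, with high probability, one random binary mask and one convex program recover all signals whose spectra have at most $cN/(\log N\log\log N)$ nonzero entries, with no knowledge of their locations. The recovery is stable under noise and departures from sparsity. In the same range, the two-pattern PhaseLift of \cite{GLWX} is exact. For the random source, the method reconstructs the coefficient itself, up to one global sign, with the error bound \eqref{sourcebound}.

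Two questions remain. The constants in our proofs are far from practical and do not cover grids as small as those in \cite{GLWX}, so it would be useful to find realistic ones. Also, while the factor $\log\log N$ is necessary on $\mathbb Z_3^n$, we do not know whether it can be removed on $\mathbb Z_N$.

\end{document}
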